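# Sign-Blind Error Bounds for Complementarity Problems: the Best Stable Bound and Its Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The componentwise error bound of Wang and Yuan for linear complementarity problems uses an approximate solution, its residual, the diagonal of the matrix and the moduli of the other entries. For matrices with positive diagonal, we ask how much can be deduced from these data. Consider all continuous problems whose slopes obey the same moduli. We prove that they are all solvable, stably under small perturbations, exactly when one connected component of an explicit set is bounded. This component gives the least stable error bound, which can be finite when the Wang–Yuan test fails. Deciding whether it is finite is PSPACE-complete, even for symmetric band matrices whose absolute Jacobi matrix has spectral radius below any fixed number greater than one. If only the linear problems obtained by changing off-diagonal signs at fixed residual are considered, deciding whether all are solvable is $\Pi_2^p$-complete.

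*Keywords:* error bound, linear complementarity problem, existence test, computational complexity

## 1. Introduction

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, a solution of the linear complementarity problem $LCP(M,q)$ is a point $x^*$ of the feasible set

$$FEA(M,q):=\{x: x\ge 0,\ Mx+q\ge 0\}$$

with $(x^*)^T(Mx^*+q)=0$; see Cottle, Pang & Stone (1992). Replacing $Mx+q$ by $f(x)$ gives the nonlinear problem $NCP(f)$. Throughout, $M=D-B$, where $D$ is the diagonal part of $M$, and the diagonal entries are assumed positive.

Let $\hat x\ge0$ be an approximate solution with residual $\hat y=M\hat x+q$. Normwise bounds on its error were given by Mathias & Pang (1990) and Chen & Xiang (2006), and interval existence tests by Alefeld, Chen & Potra (2002) and Alefeld, Wang & Shen (2004). From the last of these, Wang & Yuan (2011) derived a componentwise bound. Put $\tilde M=D-|B|$ and $\tilde q=\tilde M\tilde x+\tilde y$, where

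$$(\tilde x_i,\tilde y_i)=\begin{cases}(\hat x_i,\hat y_i)&\text{if }\hat x_i\le\hat y_i,\\ (0,-|\hat y_i|)&\text{otherwise.}\end{cases}$$

If $FEA(\tilde M,\tilde q)$ is nonempty, it has a least element $u^*$, and they proved that $LCP(M,q)$ has a solution with

$$|\hat x-x^*|\le\varphi(\hat x):=\tilde x+u^*.\tag{1.1}$$

For H-matrices, that is, when $\rho(D^{-1}|B|)<1$, they showed that this is at least as sharp as the H-matrix bound of Chen and Xiang. They left open the case where $FEA(\tilde M,\tilde q)$ is empty.

The bound (1.1) depends only on the *data* $(\tilde M,\hat x,\hat y)$, so it ignores the signs in $B$. It does not need linearity either. It holds for every continuous $f:\mathbb R^n\to\mathbb R^n$ with

$$|f(x)-\hat y-D(x-\hat x)|\le|B|\,|x-\hat x|\quad\text{for all }x.\tag{1.2}$$

We call such an $f$ *compatible*. In interval terms, $[D-|B|,D+|B|]$ is a slope enclosure of $f$ at $\hat x$. For $\varepsilon\ge0$, an *$\varepsilon$-problem* is an equation

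$$\min(x,D^{-1}f(x))=p(x),$$

where $f$ is compatible, $p$ is continuous and $\|p(x)\|_\infty\le\varepsilon$ for all $x$. The $0$-problems are the problems $NCP(f)$.

What is the strongest test that can be based on these data, and what does it cost? Such a test may try to certify one of three statements.

- **(I)** Every LCP with the data $(\tilde M,\hat x,\hat y)$ is solvable.
- **(II)** $NCP(f)$ is solvable for every compatible $f$.
- **(III)** For some $\varepsilon>0$, every $\varepsilon$-problem is solvable.

Clearly (III) implies (II), and (II) implies (I). In Section 2 we characterize (III) and find the least error bound that is stable under perturbation. We also show that the Wang–Yuan test is necessary and sufficient for (II) when no index has both $\hat x_i>0$ and $\hat y_i>0$.

In Section 3 we prove that, in general, (III) is PSPACE-complete, (II) is PSPACE-hard and (I) is $\Pi_2^p$-complete. All three statements hold when $\rho(D^{-1}|B|)<1$. Nevertheless, (II) and (III) remain PSPACE-hard for symmetric band matrices with $\rho(D^{-1}|B|)<\rho_0$, for every fixed $\rho_0>1$.

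The closest earlier work concerns equations. Beelitz et al. (2009) base interval tests on the topological degree. Franek, Ratschan & Zgliczynski (2016) and Franek & Krčál (2015) give complete topological criteria for robust zeros on compact domains, and Section 2 adapts this point of view. Jansson (1997) showed that the solution set of an interval linear system has a bounded component only if the interval matrix is regular. For equations satisfying (1.2), our criterion would therefore reduce to $\rho(D^{-1}|B|)<1$. Likewise, Hladík (2019) reduces several robust LCP matrix properties to a spectral radius when the midpoint matrix is the identity. Our results show that the situation is very different for a complementarity problem with a given $\hat x$ and residual.

We end with notation. Inequalities, $|\cdot|$, $\min$ and $\max$ act componentwise, and a scalar added to a vector is added to each component. We write $x^+=\max(0,x)$, and $\operatorname{mid}(l,x,u)=\max(l,\min(x,u))$ for $l\le u$.

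## 2. Error Bound

Define

$$A=D^{-1}|B|,\qquad c=\hat x-D^{-1}\hat y,\qquad s(x)=A|x-\hat x|,$$

$$L(x)=(c-s(x))^+,\qquad U(x)=(c+s(x))^+,\qquad x^0=c^+.$$

Thus $x^0$ is the projected Jacobi step from $\hat x$, and $L(x)\le x^0\le U(x)$ for all $x$. For $\varepsilon\ge0$ let

$$\Sigma^\varepsilon=\{x: L(x)-\varepsilon\le x\le U(x)+\varepsilon\},$$

and let $C^\varepsilon$ be the connected component of $\Sigma^\varepsilon$ containing $x^0$. We write $\Sigma=\Sigma^0$ and $C=C^0$. The set $\Sigma$ is a complementarity analogue of the solution set of Oettli & Prager (1964).

**LEMMA 2.1** The solution sets of $\varepsilon$-problems are exactly the fixed point sets of continuous maps $T$ with $L-\varepsilon\le T\le U+\varepsilon$.

*Proof.* Condition (1.2) says that $|x-D^{-1}f(x)-c|\le s(x)$. Given an $\varepsilon$-problem, take $T(x)=(x-D^{-1}f(x))^++p(x)$. Conversely, given $T$, put $T'=\operatorname{mid}(L,T,U)$, $p=T-T'$ and

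$$f(x)=D\big(x-\min(T'(x),c+s(x))\big).$$

Then $f$ is compatible, $\|p(x)\|_\infty\le\varepsilon$ and $\min(x,D^{-1}f(x))=x-T'(x)$. □

For each $i$, choose a weak sign for $x_i-\hat x_i$ and one of the inequalities $x_i\le\varepsilon$ and $x_i\le c_i+s_i(x)+\varepsilon$. Add the conditions $x\ge-\varepsilon$ and $x\ge c-s(x)-\varepsilon$. These choices define $4^n$ closed polyhedra $P_\tau^\varepsilon$ whose union is $\Sigma^\varepsilon$.

Fix $\tau_0$ with $x^0\in P^0_{\tau_0}$. Then $C^\varepsilon$ is the union of the polyhedra joined to $P^\varepsilon_{\tau_0}$ by a chain in which consecutive members intersect. In particular, $C^\varepsilon$ is path connected, it contains a ray if it is unbounded, and $\Sigma^\varepsilon\setminus C^\varepsilon$ is closed.

**LEMMA 2.2** If $C$ is bounded, there are $\varepsilon_0,R>0$ such that $\|x-\hat x\|_\infty<R$ on $C^{\varepsilon_0}$, and $\bigcap_{\varepsilon>0}C^\varepsilon=C$. For rational data, $\log_2(1/\varepsilon_0)$ and $\log_2R$ can be taken to be fixed polynomials in the input length.

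*Proof.* For each pair $\tau,\tau'$, the least $\varepsilon\ge0$ with $P_\tau^\varepsilon\cap P_{\tau'}^\varepsilon\ne\emptyset$ is the value of a linear program. Take $\varepsilon_0$ below all the positive values. Then the same indices $\tau$ make up $C^\varepsilon$ for all $0\le\varepsilon\le\varepsilon_0$. The recession cones of these polyhedra do not depend on $\varepsilon$, which gives the first assertion. The second follows from the polynomial bounds on the sizes of vertices and optimal values of linear programs (Schrijver, 1986, Chapter 10). □

The next lemma uses the classical device of moving a zero along a path, or pushing it to infinity.

**LEMMA 2.3** Let $l,u:\mathbb R^m\to\mathbb R^m$ be continuous, with $l(x)\le x^0\le u(x)$ for all $x$. Suppose that $x^0$ lies in $\Omega=\{x:l(x)<x<u(x)\}$, and let $\Omega_0$ be its component.

(a) Each $x^1\in\Omega_0$ is the only fixed point of some continuous $T$ with $l\le T\le u$.

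(b) If $\Omega_0$ contains a closed ray, some such $T$ has no fixed point.

*Proof.* Let $H:\mathbb R^m\to\mathbb R^m$ be continuous and equal to the identity outside $\Omega$. Put

$$T(x)=\operatorname{mid}\big(l(x),\,x+x^0-H(x),\,u(x)\big).$$

Outside $\Omega$ we have $T(x)=x^0\ne x$. Inside $\Omega$, the equation $T(x)=x$ is equivalent to $H(x)=x^0$. So the fixed point set of $T$ is $H^{-1}(x^0)$.

Since $\Omega_0$ is open and connected, there is a homeomorphism $H$ of $\mathbb R^m$ that takes $x^1$ to $x^0$ and is the identity outside $\Omega_0$. (Compose homeomorphisms supported in a chain of balls.) This proves (a).

For (b), let the ray be $\{x^1+\theta d:\theta\ge0\}$ with $\|d\|_2=1$. Choose a continuous $\chi:\mathbb R^m\to[0,1]$ equal to $1$ on the ray and to $0$ outside $\Omega$. Put

$$K(x)=x-\chi(x)(1+\|x-x^1\|_2)\,d.$$

If $K(x)=x^1$, then $x$ is on the ray, where $K(x)=x^1-d$. Hence $K$ omits the value $x^1$, and we may use $H\circ K$ in place of $H$. □

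Call $r\ge0$ a *stable bound* if, for every $\eta>0$, there is $\varepsilon>0$ such that every $\varepsilon$-problem has a solution with $|x-\hat x|\le r+\eta$. When $C$ is bounded, define $\psi(\hat x)$ by

$$\psi_i(\hat x):=\max_{x\in C}|x_i-\hat x_i|.$$

**THEOREM 2.4** Statement (III) holds if and only if $C$ is bounded. In that case $NCP(f)$ has a solution in $C$ for every compatible $f$. In particular, $LCP(M,q)$ has a solution with

$$|\hat x-x^*|\le\psi(\hat x).\tag{2.1}$$

Moreover, $r$ is then a stable bound if and only if $r\ge\psi(\hat x)$.

*Proof.* Let $C$ be bounded and $0\le\varepsilon\le\varepsilon_0$. Then $C^\varepsilon$ is compact and $\Sigma^\varepsilon\setminus C^\varepsilon$ is closed. Choose a bounded open set $O\supset C^\varepsilon$ whose closure misses $\Sigma^\varepsilon\setminus C^\varepsilon$.

Let $T$ be as in Lemma 2.1. For $0\le\theta\le1$, the map $(1-\theta)x^0+\theta T$ also lies between $L-\varepsilon$ and $U+\varepsilon$. Its fixed points belong to $\Sigma^\varepsilon$, so none is on $\partial O$. By homotopy invariance,

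$$\deg(\mathrm{id}-T,O,0)=\deg(\mathrm{id}-x^0,O,0)=1.$$

Thus every $\varepsilon$-problem has a solution in $C^\varepsilon$. This proves (III) and (2.1). Since the compact sets $C^\varepsilon$ decrease to $C$, every $r\ge\psi(\hat x)$ is a stable bound.

For the converses, take any $\varepsilon>0$ and apply Lemma 2.3 with $l=L-\varepsilon$ and $u=U+\varepsilon$. Here $C\subset\Omega_0$. If $C$ is unbounded, it contains a ray, and some $\varepsilon$-problem has no solution. In every case, each point of $C$ is the only solution of some $\varepsilon$-problem. Hence every stable bound is at least $\psi(\hat x)$. □

We now compare (2.1) with (1.1).

**THEOREM 2.5**

(a) Suppose that some $u>0$ satisfies $\tilde Mu+\tilde q>0$, as is always the case for an H-matrix. Then $C$ is bounded and $\psi(\hat x)\le\varphi(\hat x)$.

(b) Suppose that no index has both $\hat x_i>0$ and $\hat y_i>0$. Then (II) holds if and only if $FEA(\tilde M,\tilde q)\ne\emptyset$. In that case $\varphi(\hat x)$ is the least bound valid for all compatible $f$.

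*Proof.* We first repeat the calculation of Wang and Yuan. Let $u\in FEA(\tilde M,\tilde q)$ and $r=\tilde x+u$, so that $Ar\le r+D^{-1}\tilde y$. We claim that

$$\hat x-r\le L(x)\le U(x)\le\hat x+r\qquad\text{whenever }|x-\hat x|\le r.\tag{2.2}$$

The last inequality follows from $\tilde y\le\hat y$. If $\hat x_i\le\hat y_i$, the first follows from $\hat x_i-r_i=-u_i\le0$. Otherwise it follows from $\tilde y_i\le-\hat y_i$. By Lemma 2.1 and Brouwer's theorem, (1.1) therefore holds for every compatible $f$.

(a) For strictly feasible $u$, the outer inequalities in (2.2) are strict. Then $x^0$ is interior to the box $[\hat x-r,\hat x+r]$ and $\Sigma$ misses its boundary, so $C$ lies in the box. Apply this to $u^*+\theta(u-u^*)$ and let $\theta\downarrow0$. For an H-matrix, $u=\tilde M^{-1}(|\tilde q|+1)$ is strictly feasible.

(b) Here $\tilde x=0$ and $\tilde q=\hat y$. The function $f(x)=\hat y+D(x-\hat x)-|B||x-\hat x|$ is compatible. Any solution $x$ of $NCP(f)$ satisfies

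$$\tilde M|x-\hat x|+\tilde q\ge f(x)\ge0.$$

Hence $|x-\hat x|\in FEA(\tilde M,\tilde q)$, and $|x-\hat x|\ge u^*=\varphi(\hat x)$. □

## 3. Computational Cost

The data are now rational and written in binary. The following is our main result.

**THEOREM 3.1** Deciding (III) is PSPACE-complete, and deciding (II) is PSPACE-hard. Moreover, there is an absolute constant $\beta_0$ such that, for every fixed $\rho_0>1$, it is PSPACE-hard to distinguish data satisfying (III) from data violating (II), even when

- $M$ is symmetric and has bandwidth at most $\beta_0$,
- $\rho(D^{-1}|B|)<\rho_0$, and
- $\hat x\in FEA(M,q)$.

We use a theorem of Wrochna (2018; Proposition 5 of the arXiv version and its proof). For some constant $\beta$, the following problem is PSPACE-complete. The input is a graph on $V=\{1,\dots,N\}$ in which adjacent vertices differ by at most $\beta$, together with two maximum independent sets $S_0,S_1$. The question is whether $S_0$ can be changed into $S_1$ by exchanging one vertex at a time while the set stays independent.

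Isolated vertices belong to every maximum independent set, so we delete them. Let $k=|S_0|$, and let $\mathcal S$ be the family of independent sets of size $k-1$ or $k$. The question is then whether $S_0\sim S_1$, where $\sim$ is the equivalence relation on $\mathcal S$ generated by inclusion.

*Proof of Theorem 3.1.* The set $C$ is unbounded exactly when a chain of intersecting polyhedra leads from $P^0_{\tau_0}$ to an unbounded one. Such a chain can be guessed one member at a time and checked by linear programming. Since nondeterministic polynomial space equals PSPACE (Savitch, 1970), Theorem 2.4 puts (III) in PSPACE.

For hardness we construct data such that (III) holds if $S_0\not\sim S_1$, and (II) fails if $S_0\sim S_1$. This suffices because PSPACE is closed under complement.

**Step 1: construction.** Fix a rational $\delta\in(0,\frac14]$ with $1+3\delta<\rho_0$. For now the diagonal entries are $1$. We specify each variable by its entries of $\hat x$, $c$ and $s$. The entry of $s$ must be a nonnegative combination of the deviations $|x_j-\hat x_j|$ of other variables. We always have $c\le\hat x$, so $\hat y=\hat x-c\ge0$.

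We use two conventions. First, a constant term $\kappa>0$ in $s_i$ is supplied by a private *auxiliary variable* with entries $\hat x=\kappa$, $c=0$, $s=0$. This variable has $L=U=0$, so its deviation on $\Sigma$ is $\kappa$.

Second, a *gate* is a variable $\xi$ with entries $\hat x=0$ and $c\le0$. We write $\xi\lhd c+s$ to define it. Its constraint in $\Sigma$ is $0\le\xi\le(c+s)^+$. On the right-hand side of a definition, the name of a gate stands for its deviation, which on $\Sigma$ is its value.

For each ordered pair $(v,w)$ of adjacent vertices, take a variable $x_{vw}=1+e_{vw}$ with entries $\hat x=1$, $c=1-2\delta$ and $s=\delta+(1+2\delta)|e_{wv}|$. Its constraints are

$$e_{vw}\ge-1,\qquad|e_{vw}+2\delta|\le\delta+(1+2\delta)|e_{wv}|.\tag{3.1}$$

For each vertex $v$, and each of the three sets $W=V,S_0,S_1$, take gates

$$z_v\lhd1+\frac1\delta\sum_{w\text{ adjacent to }v}\big(|e_{vw}|-1-\delta\big),\qquad Z_v^W\lhd Z_{v-1}^W+\mathbf 1_W(v)\,z_v.$$

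Here $Z_0^W$ means $0$, and we abbreviate $Z^W=Z_N^W$.

Next take a variable $\ell$ with entries $\hat x=X:=3/\delta$, $c=2$ and $s=\frac12+g+h$. Its constraints are

$$\ell\ge0,\qquad|\ell-2|\le\tfrac12+g+h.\tag{3.2}$$

Finally, with the abbreviation $\ell'=X-|\ell-X|$, take the gates

$$\begin{aligned}
g&\lhd3-\delta\ell'-3(k-Z^{S_0}),\\
h&\lhd\tfrac32-\ell'+\tfrac\delta2\big(Z^V-k+\tfrac32-2\ell'\big),\\
t&\lhd1-\ell'-(k-Z^{S_1}),\\
\omega_1&\lhd2t+\omega_2-1,\qquad\omega_2\lhd\omega_1.
\end{aligned}$$

In every gate the deviations have nonnegative coefficients and the constant term is nonpositive, as required.

The positive $z_v$ will form an independent set. The variable $\ell$ can pass through $1$ only when this set is $S_0$, and can remain below $1$ only while it belongs to $\mathcal S$. If the set then reaches $S_1$, the variables $\omega_1,\omega_2$ can escape to infinity.

**Step 2: if $S_0\not\sim S_1$, then $C$ is bounded.** By (3.1), $e_{wv}=0$ forces $e_{vw}\le-\delta$. Hence $\min(e_{vw},e_{wv})$ never vanishes on $\Sigma$. It is negative at $x^0$, and so throughout $C$. If $e_{wv}<0$, then $|e_{wv}|\le1$, and (3.1) gives $|e_{vw}|\le1+\delta$.

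Thus on $C$ both deviations of an edge are at most $1+\delta$, and at most one exceeds $1$. It follows that $0\le z_v\le1$, and that $z_v>0$ implies $|e_{vw}|>1$ for every neighbour $w$. Therefore $S(x):=\{v:z_v>0\}$ is independent, and

$$Z^W\le|S(x)\cap W|\le k\qquad(x\in C).\tag{3.3}$$

At a point of $C$ with $\ell=X$, (3.3) would give $g=h=0$, contradicting (3.2). Since $\ell=2$ at $x^0$, we have $0\le\ell=\ell'<X$ on $C$. In particular, all deviations except those of $\omega_1,\omega_2$ are at most $X+k$ on $C$.

Now let $x\in C$ have $\ell\le1$. By (3.2), $g+h\ge\frac32-\ell>0$. There are two cases.

- If $g>0$, then $Z^{S_0}>k-1$, so $S(x)=S_0$.
- If $g=0$, then $Z^V-k+\frac32\ge2\ell$. By (3.3), this gives $|S(x)|\ge k-1$ and $\ell\le\frac34$.

Hence $S(x)\in\mathcal S$ when $\ell\le1$, and $S(x)=S_0$ when $\ell=1$.

Suppose that $t>0$ at some point of $C$. There $\ell<1$ and $S(x)=S_1$. Join $x^0$ to this point by a path in $C$, and keep the part starting at the last point with $\ell=1$. Along this part, $S(x)$ stays in $\mathcal S$ and goes from $S_0$ to $S_1$. Since $S(x')\supseteq S(x)$ for $x'$ near $x$, the equivalence class of $S(x)$ is locally constant, and hence constant. This gives $S_0\sim S_1$, a contradiction.

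So $t=0$ on $C$. Then $0\le\omega_2\le\omega_1\le(\omega_2-1)^+$, which forces $\omega_1=\omega_2=0$. Thus $C$ is bounded.

**Step 3: if $S_0\sim S_1$, then (II) fails.** Call $\ell$ and the $x_{vw}$ the *core* variables. Set the auxiliary variables to $0$, and set the gates $z_v,Z_v^W,g,h,t$ successively equal to their upper bounds. They become continuous functions of the core variables.

Substitution in the core components of $L$ and $U$ gives maps $l,u$ on the core space. These satisfy the hypotheses of Lemma 2.3 with the core part of $x^0$, which is $e_{vw}=-2\delta$, $\ell=2$. The set $\Omega$ consists of the points where all inequalities in (3.1) and (3.2) are strict. We construct a path in $\Omega$.

Consider the following polygonal route for a pair $(e_{vw},e_{wv})$:

$$(-2\delta,-2\delta)\ \longrightarrow\ (0,-2\delta)\ \longrightarrow\ (1+\delta,-1).$$

The inequalities (3.1) for both variables hold strictly at the first two points and weakly at the third. Neither variable changes sign within a segment. By convexity, the inequalities are strict everywhere before the endpoint.

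To *switch on* a vertex $v$, move all its pairs along this route, stopping just short of the endpoint so that $z_v\ge1-\frac1{8k}$. To switch it off, reverse the motion. A vertex with no neighbour switched on can be switched without affecting the other vertices that are on.

Keeping $\ell=2$, switch on the vertices of $S_0$. Now $Z^{S_0}\ge k-\frac18$, so $g\ge3-\frac12-\frac38>2$ for $0\le\ell\le2$. We can therefore lower $\ell$ to $\frac18$ within $\Omega$. At this value of $\ell$, as long as at least $k-1$ vertices are on,

$$Z^V-k+\tfrac32-2\ell\ge\tfrac18.$$

Hence $h>\frac32-\ell$, and (3.2) is strict. Since $S_0\sim S_1$, we can switch vertices off and on until the set switched on is $S_1$. At the resulting point $x^1\in\Omega_0$ we have $t\ge\frac34$.

Lemma 2.3(a) gives a map $T^{\rm core}$ between $l$ and $u$ whose only fixed point is $x^1$. On the full space, put $T_i=\operatorname{mid}(L_i,T_i^{\rm core},U_i)$ for core variables and $T_i=U_i$ for all others.

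At a fixed point of $T$, the auxiliary variables and the gates $z_v,Z_v^W,g,h,t$ have the substituted values. Its core part is then fixed by $T^{\rm core}$, so it equals $x^1$. But now $\omega_1\ge\omega_2+\frac12$ and $\omega_2=\omega_1$, which is impossible. By Lemma 2.1, some compatible $NCP(f)$ has no solution.

**Step 4: the restrictions.** For $v=1,\dots,N$ in turn, list the $x_{vw}$, their auxiliary variables, $z_v$ and the three $Z_v^W$. Put the remaining seven variables last. Each vertex contributes at most $4\beta+4$ variables, so $A=(a_{ij})$ has bandwidth at most some $\beta_0$ depending only on $\beta$.

To obtain symmetry, partition the variables into the groups $\{x_{vw},x_{wv}\}$, $\{\ell,g,h\}$, $\{\omega_1,\omega_2\}$ and singletons. Number the groups so that each variable depends only on its own and earlier groups. Let $\nu(i)$ be the number of the group containing $i$. For a small $\eta>0$, put $d_i=\mu_i\eta^{\nu(i)}$, where $\mu_g=1/\delta$, $\mu_h=1/(1+\delta)$ and $\mu_i=1$ otherwise. Within each group, $d_ia_{ij}=d_ja_{ji}$.

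Whenever $a_{ij}>0$ and $\nu(i)>\nu(j)$, replace the zero entry $a_{ji}$ by $d_ia_{ij}/d_j$. The resulting matrix $A'\ge A$ has the same bandwidth, and $\|A'-A\|_\infty=O(\eta)$. Here and below the constants depend only on $\delta$ and $\beta$. With $D=\operatorname{diag}(d_i)$, the matrix $M=D-DA'$ is symmetric. Take the residual $\hat y=D(\hat x-c)\ge0$, so that $c$ is unchanged.

The symmetric matrix $D^{1/2}A'D^{-1/2}$ has entries $(a'_{ij}a'_{ji})^{1/2}$. Its blocks on the four kinds of groups have spectral radii $1+2\delta$, $\sqrt{1+2\delta}$, $1$ and $0$. Its other entries are $O(\sqrt\eta)$, with boundedly many nonzero in each row. Therefore

$$\rho(A')\le1+2\delta+O(\sqrt\eta).$$

Let $\varepsilon_0$ and $R$ be the numbers that Lemma 2.2 assigns to the input length of the data in Step 1. We can choose $\eta$ of polynomial length so that $\rho(A')\le1+3\delta$ and $R\|A'-A\|_\infty\le\varepsilon_0$.

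Since $A'\ge A$, the map $T$ of Step 3 still lies between the new bounds $L$ and $U$. So (II) still fails if $S_0\sim S_1$.

If $S_0\not\sim S_1$, consider a path from $x^0$ in the new set $\Sigma$. As long as $\|x-\hat x\|_\infty\le R$, the path lies in the old $\Sigma^{\varepsilon_0}$, and hence in the old $C^{\varepsilon_0}$. By Step 2 and Lemma 2.2, it cannot reach distance $R$ from $\hat x$. The new $C$ is therefore bounded, and (III) holds by Theorem 2.4. □

**COROLLARY 3.2** Even for data known to satisfy (III), it is PSPACE-hard to compute a number between $\|\psi(\hat x)\|_\infty$ and $2^n\|\psi(\hat x)\|_\infty$.

*Proof.* In Step 1, replace $\omega_1,\omega_2$ by a single gate $\omega\lhd2^{n+1}(X+k)\,t$, where $n$ is the resulting dimension. By the estimates in Step 2, $C$ is always bounded, and $\|\psi(\hat x)\|_\infty\le X+k$ if $S_0\not\sim S_1$. If $S_0\sim S_1$, Step 3 gives a compatible problem whose only solution has $\omega\ge\frac32\cdot2^n(X+k)$. This solution lies in $C$ by Theorem 2.4. □

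The unsolvable problems in Step 3 need not be linear, so statement (I) requires a separate argument.

**THEOREM 3.3** Deciding (I) is $\Pi_2^p$-complete, even for integer data with unit diagonal and feasible $\hat x$.

*Proof.* Statement (I) says that, for every choice of signs, some complementary index set gives a feasible linear system. Hence it lies in $\Pi_2^p$.

We reduce from the $\Pi_2^p$-complete problem of deciding a sentence $\forall u\,\exists v\,\Phi(u,v)$, where $\Phi$ is a conjunction of nonempty clauses (Stockmeyer, 1976). With unit diagonal, the LCPs having given data are the systems

$$x_i=\Big(c_i+\sum_j\pm a_{ij}(x_j-\hat x_j)\Big)^+,$$

where all signs are chosen independently. Below, entries of $\hat x$ are zero unless stated otherwise. Each literal $\lambda$ receives a variable $w_\lambda$, and $w_\lambda=0$ will represent truth.

*Universal variables.* For a universal variable $u$, take $p,\bar p$ with entries $\hat x=1$, together with $m,\bar m,w_u,w_{\neg u}$, subject to

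$$p=(\pm3\bar m)^+,\quad\bar p=(\pm3m)^+,\quad m=(\pm(p-1))^+,\quad\bar m=(\pm(\bar p-1))^+,$$

$$w_u=(\pm(p-1)-1)^+,\qquad w_{\neg u}=(\pm(\bar p-1)-1)^+.$$

On the set $\Sigma$ of the first four equations, $0\le p\le3|\bar p-1|$ and $0\le\bar p\le3|p-1|$. So $\min(p,\bar p)\ne1$ there. On the component $C$ we thus have $\min(p,\bar p)<1$, and hence $p,\bar p\le3$ and $m,\bar m\le2$. By Theorem 2.4, every choice of signs admits a solution in which one of $w_u,w_{\neg u}$ is zero and the other is at most $1$.

On the other hand, the signs

$$\bar p=(-3m)^+,\qquad\bar m=(1-\bar p)^+,\qquad p=(3\bar m)^+,\qquad w_u=(p-2)^+$$

force $w_u=1$. Symmetrically, one can force $w_{\neg u}=1$.

*Existential variables.* For an existential variable $v$, take a three-dimensional LCP with $\hat x=(2,3,6)^T$ and $\hat y=(1,1,0)^T$. In terms of $e=x-\hat x$ and signs $\sigma_1,\dots,\sigma_4$, its residual is

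$$y_1=1+e_1+\sigma_1e_2,\qquad y_2=1+e_2+\sigma_2e_1+\sigma_3e_3,\qquad y_3=e_3+2\sigma_4e_2.$$

Add $w_v=(\pm e_2-2)^+$ and $w_{\neg v}=(\pm e_2-2)^+$. When $|e_2|\le3$, the third complementarity condition is equivalent to $e_3=-2\sigma_4e_2$. Then $y_2=1+\sigma_2e_1+de_2$, where $d=1-2\sigma_3\sigma_4\in\{-1,3\}$. There are three cases.

1. If $\sigma_2=1$, then $(e_1,e_2)=(-1,0)$ gives a solution.
2. If $\sigma_2=-1$ and $\sigma_1+d\ne0$, then $e_2=-2/(\sigma_1+d)\in[-1,1]$ and $e_1=-1-\sigma_1e_2$ give a solution.
3. Otherwise $y_1=1+e_1+e_2$ and $y_2=1-e_1-e_2$. Both $(e_1,e_2)=(2,-3)$ and $(e_1,e_2)=(-2,3)$ give solutions.

Thus, for all signs, either prescribed member of $w_v,w_{\neg v}$ can be made zero while the other is at most $1$.

In case 3 no solution has $|e_2|<3$. Indeed, that would give $y_2=0$, $y_1=2$, $e_1=-2$ and then $e_2=3$. So case 3, with opposite signs in the equations for $w_v$ and $w_{\neg v}$, forces $\max(w_v,w_{\neg v})\ge1$.

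*Clauses.* For each clause $Q$, regarded as a set of literals, add a variable $\xi_Q$. Add also two final variables $\omega_1,\omega_2$. Their equations are

$$\xi_Q=\Big(1-|Q|+\sum_{\lambda\in Q}\pm w_\lambda\Big)^+,\qquad\omega_1=\Big(\pm\omega_2+\sum_Q\pm\xi_Q\Big)^+,\qquad\omega_2=(\pm\omega_1)^+.$$

All data are integers, and $\hat x,\hat y\ge0$.

Suppose that the sentence is true, and fix any signs. Solve the universal blocks as above, and assign each universal variable so that its true literal has $w_\lambda=0$. Extend this to an assignment satisfying $\Phi$, and solve the existential blocks so that their true literals also have $w_\lambda=0$. All $w_\lambda$ are at most $1$, so every $\xi_Q$ is zero. Setting $\omega_1=\omega_2=0$ completes a solution.

Suppose that the sentence is false. Fix a universal assignment with no satisfying extension, and choose signs forcing $w_\lambda=1$ for its false literals. Force $\max(w_v,w_{\neg v})\ge1$ for each existential variable, and take all remaining signs positive.

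If this LCP had a solution, we could extend the assignment so that every false literal has $w_\lambda\ge1$. Some clause $Q$ would be false, giving $\xi_Q\ge1$. Then $\omega_1\ge\omega_2+1$ and $\omega_2=\omega_1$, which is impossible. □

## 4. Examples

The two examples below show that

- the bound (2.1) can apply when (1.1) does not, and
- for H-matrices, (2.1) can be smaller than (1.1) by an arbitrarily large factor.

In both, $M=\begin{bmatrix}1&\pm a\\ \pm a&1\end{bmatrix}$ with arbitrary signs.

**EXAMPLE 1** Let $a=3$ and $\hat x=\hat y=(1,1)^T$. Then $\tilde q=(-1,-1)^T$. Adding the two rows of $\tilde Mu+\tilde q\ge0$ gives $u_1+u_2\le-1$, so $FEA(\tilde M,\tilde q)$ is empty. Here $x^0=0$ and

$$\Sigma=\{x:\ 0\le x_1\le3|x_2-1|,\ \ 0\le x_2\le3|x_1-1|\}.$$

This set is unbounded. However, $\min(x_1,x_2)\ne1$ on $\Sigma$, which gives $C\subset[0,3]^2$. The segments from $0$ to $(3,0)^T$ and to $(0,3)^T$ lie in $C$. Hence (III) holds and $\psi(\hat x)=(2,2)^T$.

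**EXAMPLE 2** Let $\frac12\le a<1$, $\hat x=(2,2)^T$ and $\hat y=(1,1)^T$. On $\Sigma$, the vector $e=x-\hat x$ satisfies $-2\le e_i\le a\|e\|_\infty-1$, so $\|e\|_\infty\le2$. The segment from $x^0=(1,1)^T$ to $0$ lies in $\Sigma$. Therefore

$$\psi(\hat x)=\begin{bmatrix}2\\2\end{bmatrix},\qquad\text{whereas}\qquad\varphi(\hat x)=\frac1{1-a}\begin{bmatrix}1\\1\end{bmatrix}.$$

## 5. Final Remarks

We have determined when the data $(\tilde M,\hat x,\hat y)$ stably guarantee a solution, including the case where $FEA(\tilde M,\tilde q)$ is empty. We close with comments on the consequences and limits of these results.

- A point of $FEA(\tilde M,\tilde q)$ is a certificate that can be checked in polynomial time. Unless NP = PSPACE, every test with polynomially long, polynomially checkable certificates that is valid for all compatible functions must miss some data satisfying (III). This remains true for the symmetric band matrices of Theorem 3.1. Unless NP = $\Pi_2^p$, no such certificates characterize (I).
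- The bound $\psi(\hat x)$ can be computed in polynomial space by searching the polyhedra $P_\tau^0$ and solving linear programs. Corollary 3.2 excludes a general polynomial-time method, even with a factor $2^n$ of overestimation, unless P = PSPACE.
- Statement (II) does not imply (III). In Section 4, take $a=1$ and $\hat x=\hat y=0$. Then $0$ solves every compatible problem, but $C$ contains the ray $x_1=x_2\ge0$. Thus strict feasibility cannot be dropped from Theorem 2.5(a). We have not shown that deciding (II) belongs to PSPACE.
- Optimality in Theorem 2.4 refers to the given data and to stable bounds for all compatible functions. A bound that uses linearity or the signs in $B$ can be smaller. We have not treated nonpositive diagonal entries, which Wang and Yuan allow.
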